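# On the Minimum Blocking Probability for Moldable Jobs with Sub-Linear Speed-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** When speed-up is sub-linear, running a job on several servers wastes server time. One might therefore expect a loss system to block least when every job gets a single server, so that Erlang's formula $B_n$ is the best possible. We show that this is false. We consider $n$ servers, Poisson arrivals, exponential job sizes unknown to the scheduler, and a fixed concave speed-up function whose two-server value is $s_2\in(1,2)$. At every fixed load below one, a threshold scheme blocks exponentially less than $B_n$ and also has a smaller mean execution time. In the sub-Halfin-Whitt regime, we characterize all achievable pairs of execution-time gain and blocking exponent through a deterministic game. In particular, the minimum blocking probability in this regime is $B_n^{\Gamma+o(1)}$ with $1<\Gamma\le 1/(2-s_2)$. We solve the game by a scalar differential equation for a class of speed-up functions. The class contains all two-server speed-ups, all affine speed-ups, and Amdahl's law with parallel fraction at most $0.6$.

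## 1 Introduction

A *moldable* job is given some number of servers when it arrives and keeps them until it finishes. On $i$ servers it runs $s_i$ times faster than on one. Ghanbarian, Mukhopadhyay, Mazumdar and Guillemin [1] studied such jobs in a loss system with $n$ servers. They found the smallest mean execution time compatible with a vanishing blocking probability.

Their criterion does not distinguish between blocking probabilities that vanish at different rates. An operator with a strict blocking target needs that distinction. If $s_i<i$ for all $i\ge2$, the apparently safest choice is the *serial* scheme, which gives each job one server. It uses the least server time per job, and it blocks only when $n$ jobs are present. We therefore ask: *Is the serial scheme the one that blocks least? If not, how small can the blocking probability be for a given mean execution time?*

The serial scheme can be beaten because of timing. Giving a job two servers instead of one changes the expected number of servers it holds at age $u$ by $2e^{-s_2u}-e^{-u}$. This function has a positive integral, but it is negative for large $u$. Blocking is caused by rare surges that take time to build up, so work done early on otherwise idle servers can protect against them.

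We assume exponential job sizes and a fixed concave speed-up function with $s_2<2$. Our contributions are as follows.

**(1)** In the sub-Halfin-Whitt regime, we determine the best blocking exponent for each first-order gain in mean execution time (Theorem 2). It is given by the value of a deterministic game. The converse covers randomized and history-dependent schemes.

**(2)** In that regime, the optimal exponent is strictly larger than Erlang's, by a factor of at most $1/(2-s_2)$. The exponent is zero for schemes that attain the full execution-time gain found in [1] (Proposition 1).

**(3)** We solve the game when the speed-up is affine up to some number of servers and grows at most logarithmically afterwards (Theorem 1). Blocking and execution time then improve together up to a positive level of parallelism, and they conflict only beyond it.

**(4)** At every fixed load below one, we show that a simple threshold scheme improves on the serial scheme in both respects. The improvement in blocking is exponential in $n$ (Theorem 3).

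**Related work:** The closest work is [1], whose model we use. In the sub-Halfin-Whitt regime with $s_2<2$, the blocking bound stated there is $O(n^{-1/4})$. For malleable jobs, whose allocation can change during service, mean response time is optimized in [2, 3]. In [4], requests are downgraded to a minimal allocation when an overloaded link is nearly full. Threshold control of loss networks is studied in [5, 6], with reward as the objective. The division of a service budget among the servers of a loss system is studied in [7]. We know of no earlier work that finds the optimal blocking exponent under sub-linear speed-up.

Differential games are known to describe rare events in controlled queues, at both the large deviation scale [8] and the moderate deviation scale [9, 10]. We borrow this viewpoint, together with the non-anticipating strategies of [11]. Those works treat escape-time or finite-horizon costs, whereas ours is a steady-state probability. Both directions of our proof exploit the linearity of the limiting dynamics.

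**Organization.** Section 2 gives the model. Section 3 introduces the game and states its solution. Section 4 presents the scheme and the main theorem, which is proved in Section 5. Section 6 treats fixed loads, and Section 7 gives an example. The deterministic results are proved in the appendices.

## 2 System model

Jobs arrive at $n$ servers as a Poisson process of rate $n\lambda$. Their sizes are independent and exponential with mean one. An accepted job is given $i\in\{1,\dots,d\}$ idle servers and leaves at rate $s_i$. We call $i$ its *width*, and we call the job *wide* if $i\ge2$. A job that is given no server is blocked.

The integer $d\ge2$ and the speed-up function do not depend on $n$, and they satisfy:

- **P1** $1=s_1<s_2<\dots<s_d$, and $s_2<2$.
- **P2** The increments $s_{i+1}-s_i$ are non-increasing.

Put $\sigma_i=s_i-1$ and $\sigma=\sigma_2\in(0,1)$. By P2, $\sigma_i\le(i-1)\sigma$.

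A scheme may use the entire past, a clock and randomization, but it does not see job sizes. All schemes are considered in steady state. Our lower bounds on blocking allow a scheme to reject a job while servers are idle. The schemes we construct never do so.

Except in Section 6, we work in the sub-Halfin-Whitt regime
$$\lambda=1-\delta,\qquad \delta=\beta n^{-\alpha},\qquad \beta>0,\quad 0<\alpha<1/2 .$$

**Notations and State Descriptor:** Let $\Delta=n\delta$ and $\Lambda=n\delta^2$, so that $\log n\ll\Lambda\ll\Delta\ll n$. Let $X_i$ be the number of jobs of width $i$, and let $N=\sum_iX_i$. The number of busy servers is $N+\sum_i(i-1)X_i$. The departure rate is $R=N+\sum_i\sigma_iX_i\le n$.

Write $P_b$ for the blocking probability and $D$ for the execution time of an accepted job. Rate conservation gives $\mathbb E[R]=n\lambda(1-P_b)$. With Little's law, this yields
$$1-\mathbb E[D]=\frac{\sum_i\sigma_i\mathbb E[X_i]}{n\lambda(1-P_b)}.\tag{1}$$
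The serial scheme has $\mathbb E[D]=1$ and $P_b=B_n$, Erlang's formula for $n$ servers and offered load $n\lambda$. By Stirling's formula, $B_n=\exp(-(1+o(1))\Lambda/2)$ in our regime.

## 3 Optimality criterion

For $r>0$, call the pair $(g,r)$ *achievable* if some sequence of schemes satisfies
$$\mathbb E[D]=1-(g+o(1))\delta,\qquad P_b\le\exp\big(-(r^2-o(1))\Lambda/2\big).\tag{2}$$
The serial scheme achieves $(0,1)$. The linear program of [1] has value $1-g^*\delta/\lambda$ for large $n$, where
$$g^*=\frac{\sigma}{1-\sigma}.$$

We describe the achievable pairs by a game. A *disturbance* is a right-continuous function $w:[0,\infty)\to\mathbb R$ that is piecewise constant, with finitely many pieces and bounded support. We write $\|w\|$ for its $L^2$ norm.

A *response* of radius $r\ge0$ and gain $g$ assigns a non-negative path $\eta^w=(\eta_2^w,\dots,\eta_d^w)$ to $w=0$ and to each disturbance with $\|w\|<r$. It must satisfy:

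- **R1** $e^{s_it}\eta_i^w(t)$ is non-decreasing in $t$.
- **R2** $\eta^w(t)$ depends only on the restriction of $w$ to $[0,t)$.
- **R3** $\eta^0$ is constant, and $\sum_i\sigma_i\eta_i^0=g$.

Dropping the superscript, define $a$, $z$ and $y$ by
$$a=\sum_i\sigma_i\eta_i,\qquad \dot z=-z-a+\sqrt2\,w,\quad z(0)=-g,\qquad y=z+\sum_i(i-1)\eta_i.\tag{3}$$
Here $\eta_i$ stands for $X_i/\Delta$. The variables $z$ and $y$ stand for the numbers of jobs and of busy servers, centered at $n\lambda$ and divided by $\Delta$. Condition R1 says that wide jobs can be added at will but leave only by finishing.

The response is *safe* if $y^w(t)\le1$ for all $w$ and $t$. Safety implies
$$0\le a\le\sigma(1-z),\tag{4}$$
and hence $0\le g\le g^*$. For $g$ in this range, define
$$\rho(g)=\sup\{r:\text{ there is a safe response of radius } r \text{ and gain } g\},\qquad \Gamma=\sup_g\rho(g)^2 .$$
Radius zero is always possible, using width two alone.

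**Proposition 1.** *Under P1 and P2, $\rho$ is concave on $[0,g^*]$ and $\rho(g^*)=0$. Moreover, $\rho>1$ on $[0,g_1]$ for some $g_1>0$, and $1<\Gamma\le1/(2-s_2)$.*

We can solve the game under one further condition.

- **P3** For some $m\in\{2,\dots,d\}$, we have $\sigma_i=(i-1)\sigma$ for $i\le m$, and $\sigma_i\le\sigma_m\log i/\log m$ for $i>m$.

Given this $m$, put
$$q_*=m^{-1/\sigma_m},\qquad \kappa(q)=\frac{mq^{s_m}-q}{\sigma_m},\qquad \ell(z)=\frac{1-zq_*}{\sqrt{1-q_*^2}}.$$
Let $\mathcal D=\{(z,r):z\le q_*,\ 0\le r\le\ell(z)\}$. For $(z,r)\in\mathcal D$ and $g\in[0,g^*]$, define
$$A(z,r)=\inf_{q_*<q\le1}\frac{1-zq-r\sqrt{1-q^2}}{\kappa(q)},\qquad S(g)=\inf_{q_*\le q<1}\frac{1+gq-g\kappa(q)}{\sqrt{1-q^2}}.$$

**Theorem 1.** *Assume P1–P3. The equation*
$$(f^2)'(z)=-2\big(z+A(z,f(z))\big),\qquad f(q_*)=\sqrt{1-q_*^2},\tag{5}$$
*solved in the direction of decreasing $z$, has a unique solution in $\mathcal D$ up to the first point $z=-g^\circ$ where its right side vanishes. We have $0<g^\circ<g^*$, $f(0)>1$, and*
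$$\rho(g)=\begin{cases}f(-g),&0\le g\le g^\circ,\\ \min\{f(-g^\circ),S(g)\},&g^\circ\le g\le g^*.\end{cases}$$
*In particular, $\rho$ is strictly increasing on $[0,g^\circ]$, and $\Gamma=f(-g^\circ)^2$.*

The two expressions correspond to two ways of filling the system. The function $S$ measures the cost of a surge too short for the wide jobs to drain. The function $f$ measures the cost of a slow surge, during which the scheduler must gradually give up its wide jobs.

**Remark 1.** P3 holds whenever $d=2$. It also holds for every affine speed-up, with $m=d$. For Amdahl's law with parallel fraction $p\le0.6$ and any $d$, it holds with $m=2$, because $\sigma_i/\sigma\le7(i-1)/(2i+3)\le\log_2i$. For any speed-up satisfying P1 and P2, applying Theorem 1 to $(s_1,s_2)$ gives a lower bound on $\rho$.

## 4 An Optimal Allocation Scheme

The scheme measures the noise in the system, feeds it to a safe response, and tracks the output. A response tolerates only a finite amount of noise. We therefore start a fresh copy periodically and shift weight to it slowly.

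Fix a response of radius $r>0$, a sampling period $h$, and a multiple $L$ of $h$. Let $M$ be the observable martingale with increments
$$dM=d(\text{arrivals})-d(\text{departures})-(n\lambda-R)\,dt,$$
where the arrivals include blocked jobs. Put
$$\xi_l=\frac{M(lh)-M((l-1)h)}{\sqrt2\,\Delta h}.$$
For $t\in[lh,(l+1)h)$, let $\hat w(t)$ be $\xi_l$ rounded toward zero to a multiple of $h$.

For each integer $j$, copy $j$ of the response starts at time $jL$ and runs for time $2L$ with input $\hat w$. Its input is replaced by zero from the first step that would raise its norm to $r$ or more. Let $(z^j(t),\eta^j(t))$ be its state at time $t$. Define
$$\phi_j(t)=\big(1-|t/L-j-1|\big)^+,\qquad (\hat z,\hat\eta)=\sum_j\phi_j\,(z^j,\eta^j).$$
The weights $\phi_j$ sum to one.

**The `track` scheme:** Suppose a job arrives at time $t$. If at least $d$ servers are idle and $X_i+1\le\Delta\hat\eta_i(t)$ for some $i\ge2$, give it the smallest such width. Otherwise give it one server, if one is idle.

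Each copy has finitely many possible inputs. At multiples of $L$, the vector $X$ and the stored inputs therefore form a finite Markov chain. A stationary law of this chain, with a uniformly random clock phase, gives a steady state.

**Theorem 2.** *Assume P1 and P2, and let $\lambda=1-\beta n^{-\alpha}$ with $0<\alpha<1/2$. A pair $(g,r)$ with $r>0$ is achievable if and only if*
$$0\le g\le g^*\quad\text{and}\quad r\le\rho(g).$$
*Every such pair is achieved by a sequence of `track` schemes. Moreover, the infimum of the blocking probability over all schemes is*
$$\exp\big(-(\Gamma+o(1))\,n(1-\lambda)^2/2\big)=B_n^{\,\Gamma+o(1)}.$$

By Proposition 1, the serial scheme is therefore strictly dominated in both blocking and execution time. On the logarithmic scale, optimal allocation has the same effect on blocking as multiplying the spare capacity $n(1-\lambda)$ by $\sqrt\Gamma$. Under P3, a sequence of schemes with the optimal exponent must have gain at least $g^\circ$.

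## 5 Proof of Theorem 2

### 5.1 Every scheme yields a safe response

We perturb the arrival and service rates by a deterministic disturbance. We then show that the *mean* reaction of the scheme is a safe response.

Suppose that the blocking bound in (2) holds along a subsequence, with $r>0$. Fix a disturbance $w$ with $\|w\|<r$. Let $\mathbb P^w$ be the law of the system started in steady state at time $0$, with the following changes:

- the arrival intensity is multiplied by $1+\delta w(t)/\sqrt2$;
- every departure intensity is multiplied by $1-\delta w(t)/\sqrt2$.

The decision rule of the scheme is unchanged.

**Lemma 1.** *For each $T$, the expected number of jobs blocked in $[0,T]$ under $\mathbb P^w$ tends to zero.*

*Proof.* Let $\mathcal L$ be the likelihood ratio of $\mathbb P^w$ to $\mathbb P$ on $[0,T]$. It is the product of the intensity multipliers at the jumps, times the exponential of minus the integrated change in total intensity [12, Ch. VI].

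For $\epsilon>0$, put $\psi(x)=(1+x)^{1+\epsilon}-1-(1+\epsilon)x\ge0$. Then $\mathcal L^{1+\epsilon}$ equals the likelihood ratio for the multipliers raised to the power $1+\epsilon$, times
$$\exp\int_0^T\Big(n\lambda\,\psi(\delta w/\sqrt2)+R\,\psi(-\delta w/\sqrt2)\Big)dt .$$
Since $R\le n$, it follows that
$$\mathbb E[\mathcal L^{1+\epsilon}]\le\exp\big(\epsilon(1+\epsilon)(\|w\|^2+o(1))\Lambda/2\big).$$

The event $\mathcal B$ that some job is blocked in $[0,T]$ has $\mathbb P(\mathcal B)\le nTP_b$. Hölder's inequality gives
$$\mathbb P^w(\mathcal B)\le\exp\Big(\frac{\epsilon\Lambda}{2}\Big(\|w\|^2-\frac{r^2}{1+\epsilon}+o(1)\Big)\Big).$$
For small $\epsilon$, this decays faster than any power of $n$. The number of arrivals has second moment $O(n^2)$, so the Cauchy–Schwarz inequality finishes the proof. ∎

Define
$$z_n(t)=\frac{\mathbb E^w[N(t)]-n\lambda}{\Delta},\qquad \eta_{n,i}(t)=\frac{\mathbb E^w[X_i(t)]}{\Delta},\qquad a_n=\sum_{i\ge2}\sigma_i\eta_{n,i}.$$
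At most $n$ servers are busy, so
$$z_n+\sum_{i\ge2}(i-1)\eta_{n,i}\le1.\tag{6}$$
In particular, (4) holds for $(z_n,a_n)$.

Rate conservation gives $z_n(0)+a_n(0)=-\lambda P_b/\delta\to0$. With (4), this shows $a_n(0)\le g^*+o(1)$. Pass to a further subsequence on which $a_n(0)\to g\in[0,g^*]$. Then $z_n(0)\to-g$, and (1) gives $(1-\mathbb E[D])/\delta\to g$.

Since $\mathbb E^w[R]=n\lambda+\Delta(z_n+a_n)$, taking expectations in the dynamics of $N$ and using Lemma 1 gives
$$z_n(t)=z_n(0)+\int_0^t\Big(-(z_n+a_n)+\frac w{\sqrt2}\big(2\lambda+\delta(z_n+a_n)\big)\Big)du+o(1),\tag{7}$$
uniformly on bounded intervals. By (4), (6) and Gronwall's inequality, $z_n$ and $\eta_n$ are bounded on such intervals, uniformly in $n$. Admissions are non-negative, so
$$\eta_{n,i}(t)\exp\Big(s_i\int_0^t(1-\delta w/\sqrt2)\,du\Big)\quad\text{is non-decreasing in } t.\tag{8}$$

Now take limits, for all $w$ and $t$, along one free ultrafilter on the subsequence. By (8), Riemann sums approximate the integral of $\eta_{n,i}$ uniformly in $n$, so the limit commutes with the integrals in (7). Thus (7) becomes (3), (8) becomes R1, and (6) becomes safety.

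The law of the system up to time $t$ depends only on $w$ on $[0,t)$, which gives R2. Stationarity gives R3. We have obtained a safe response of radius $r$ and gain $g$, so $r\le\rho(g)$.

### 5.2 Every safe response yields a scheme

Take a safe response of positive radius and $\epsilon\in(0,1)$. Replace it by $w\mapsto(1-\epsilon)\eta^{w/(1-\epsilon)}$. This multiplies the radius and the gain by $1-\epsilon$, and it ensures that $y\le1-\epsilon$. Call the new radius and gain $r$ and $g$, and run `track` with this response.

By (4), $\dot z\ge-(1-\sigma)z-\sigma+\sqrt2w$. Hence $-g^*-r/\sqrt{1-\sigma}\le z\le1$. So there is a constant $K$ that bounds $|z^w(t)|$ and $\eta_i^w(t)$ for all $w$ and $t$. In steady state, $X_i\le K\Delta$ for $i\ge2$. Below, $C$ denotes constants independent of $n$, $h$ and $L$.

Condition on the clock phase, so that a copy starts at time $0$. Let $\mathcal G$ be the event that the following hold on the window $[-2L-h,L]$.

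- **G1** $\sum_lh\xi_l^2<r^2$, where the sum is over the sampling intervals in the window.
- **G2** On each sampling interval, $M$ stays within $2r\sqrt h\,\Delta$ of its initial value.
- **G3** For each $i\ge2$, the compensated count $M_i$ of width-$i$ departures has oscillation at most $\Delta/L$.
- **G4** The set $\mathcal T$ of times at which an arrival would be made wide has measure at most $\sqrt\delta$.

**Lemma 2.** *For fixed $h$ and $L$, $\ \mathbb P(\mathcal G^c)\le\exp(-(r^2-o(1))\Lambda/2)$.*

*Proof.* The jumps of $M$ have size one and total rate at most $2n$. So for every bounded deterministic $\vartheta$,
$$\exp\Big(\int\vartheta\,dM-2n\int(e^{|\vartheta|}-1-|\vartheta|)\,dt\Big)\tag{9}$$
is a supermartingale.

Let $v$ have unit $L^2$ norm on the window and be constant on sampling intervals. For $0<r'<r$, taking $\vartheta=\delta r'v/\sqrt2$ gives
$$\mathbb P\Big(\int v\,dM\ge\sqrt2\,\Delta r'\Big)\le\exp\big(-(r'^2-o(1))\Lambda/2\big).$$
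These functions $v$ form a finite-dimensional sphere. The failure of G1 is therefore covered by finitely many such events. Letting $r'\uparrow r$ gives the bound for G1.

For G2, apply the maximal inequality to (9) with $\vartheta=\pm\delta r/\sqrt h$. The failure probability is at most $\exp(-(r^2-o(1))\Lambda)$.

The jumps of $M_i$ have rate $O(\Delta)$. The same argument with a small constant $\vartheta$ shows that G3 fails with probability $e^{-\Omega(\Delta)}$.

Under G3 there are $O(\Delta)$ wide departures in the window, and hence $O(\Delta)$ wide admissions. Wide admissions form a Poisson process of rate $n\lambda$ in the clock that runs during $\mathcal T$. Since $n\sqrt\delta\gg\Delta$, the probability that G3 holds and G4 fails is $e^{-\Omega(\Delta)}$. As $\Delta\gg\Lambda$, the lemma follows. ∎

**Lemma 3.** *Take $L$ large, then $h$ small, then $n$ large. On $\mathcal G$, at least $\epsilon\Delta/2$ servers are idle throughout $[0,L]$.*

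*Proof.* Put $H_i=X_i/\Delta$, $Z=(N-n\lambda)/\Delta$, $Q=Z-\hat z$ and $\hat a=\sum_i\sigma_i\hat\eta_i$. Averaging over the copies gives
$$\hat z+\sum_i(i-1)\hat\eta_i\le1-\epsilon.\tag{10}$$

*The number of wide jobs does not overshoot.* By R1 and $|\dot\phi_j|\le1/L$,
$$\hat\eta_i(t)\ge e^{-s_i(t-u)}\hat\eta_i(u)-C/L\qquad(u\le t).$$
Fix $t\in[-L,L]$ and $i\ge2$. Let $u$ be the time of the last width-$i$ admission in $[-2L,t]$, or $u=-2L$ if there is none. By G3,
$$H_i(t)\le e^{-s_i(t-u)}H_i(u)+C/L.$$
In the first case $H_i(u)\le\hat\eta_i(u)$. In the second case the first term is at most $Ke^{-L}$. Hence
$$H_i\le\hat\eta_i+C/L\quad\text{on }[-L,L].\tag{11}$$

*A shortage of wide jobs is controlled by $Q$.* We claim that
$$\hat a-\sum_i\sigma_iH_i\le\sigma Q^++C/L\quad\text{on }[-L,L]\setminus\mathcal T.\tag{12}$$
Outside $\mathcal T$ there are two cases. If $H_i>\hat\eta_i-1/\Delta$ for all $i\ge2$, then (12) is immediate. Otherwise fewer than $d$ servers are idle, and (10) gives $\sum_i(i-1)(\hat\eta_i-H_i)\le Q$. By (11), each $\hat\eta_i-H_i+C/L$ is non-negative. So (12) follows from $\sigma_i\le(i-1)\sigma$.

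*The error $Q$ contracts.* By G1, no copy active on $[-L,L]$ has had its input cut off before time $L$. On this interval,
$$\dot{\hat z}=-\hat z-\hat a+\sqrt2\hat w+O(1/L).$$
Blocking only decreases $Z$, so
$$dZ\le-\Big(Z+\sum_i\sigma_iH_i\Big)dt+\frac{dM}{\Delta}.$$
Together with (12), these give
$$dQ\le(-Q+\sigma Q^++C/L)\,dt+d\Xi,$$
where
$$d\Xi=\frac{dM}\Delta-\sqrt2\hat w\,dt+C\mathbf 1_{\mathcal T}\,dt,\qquad \Xi(-L)=0.$$
At sampling times, $\sqrt2\int\hat w$ reproduces the increments of $M/\Delta$ with a delay of one step and a total rounding error of $O(hL)$. Thus G2 and G4 give $|\Xi|\le C(\sqrt h+hL+\sqrt\delta)$.

We have $Q(-L)\le1+K$ and $\sigma<1$. Applying Gronwall's inequality to $(Q-\Xi)^+$, we obtain
$$Q(t)\le C\big(e^{-(1-\sigma)L}+1/L+\sqrt h+hL+\sqrt\delta\big),\qquad t\in[0,L].$$
By (10) and (11), the number of idle servers is at least $\Delta(\epsilon-Q-C/L)$. This proves the lemma. ∎

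Poisson arrivals see time averages. Lemmas 2 and 3 therefore give
$$P_b\le\mathbb P(\mathcal G^c)\le\exp\big(-(r^2-o(1))\Lambda/2\big).$$

It remains to find the gain. The increments of $M$ have variance $O(n)=o(\Delta^2)$. So, with probability tending to one, every $\xi_l$ in the window rounds to zero and $\hat\eta=\eta^0$ on $[0,L]$. If $\mathcal G$ also holds, then (11) and Lemma 3 give
$$\eta_i^0-1/\Delta\le H_i\le\eta_i^0+C/L\quad\text{on }[0,L]\setminus\mathcal T .$$
Since $H_i\le K$ always, (1) yields $(1-\mathbb E[D])/\delta=g+O(1/L)+o(1)$.

Finally, let the original radius increase to its supremum, let $\epsilon\downarrow0$ and $L\to\infty$, and choose a diagonal sequence. This achieves $(g,\rho(g))$ whenever $\rho(g)>0$. Section 5.1 applies along any subsequence and does not assume that the gain converges. It therefore also gives the matching lower bound on the infimum of $P_b$. Theorem 2 is proved. ∎

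## 6 Fixed Loads

The serial scheme is also dominated away from heavy traffic.

**Theorem 3.** *Assume P1 and P2, and fix $\lambda\in(0,1)$. Give a job two servers if $N<(\lambda+\epsilon)n$ and $X_2<\epsilon n$, and one server otherwise. For every sufficiently small $\epsilon>0$ there is $c>0$ such that, for large $n$,*
$$P_b\le e^{-cn}B_n\qquad\text{and}\qquad\mathbb E[D]\le1-c.$$

*Proof.* Let $I(v)=v\log(v/\lambda)-v+\lambda$, so that $B_n=e^{-n(I(1)+o(1))}$. Take $\epsilon<\min\{\lambda/6,(1-\lambda)/3\}$. Then, for large $n$, two servers are available whenever the scheme asks for them.

*The tail of $N$.* We first show that, for some $c_0,c_1>0$,
$$\mathbb P\big(N\le(\lambda+\epsilon/2)n,\ X_2<c_0n\big)\le e^{-c_1n}.\tag{13}$$
Consider the preceding time interval of length $\tau=\epsilon/8$. Except with exponentially small probability, it contains fewer than $\epsilon n/2$ departures, at most $3\epsilon\tau n$ wide departures, and at least $\lambda\tau n/2$ arrivals. If $N\le(\lambda+\epsilon/2)n$ at its end, then $N<(\lambda+\epsilon)n$ throughout. So either every arrival was wide or $X_2$ reached $\epsilon n$. In both cases $X_2\ge(\lambda/2-3\epsilon)\tau n$ at the end, which proves (13).

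Let $\pi_k=\mathbb P(N=k)$. Level crossing gives $\mathbb E[R;N=k+1]\le n\lambda\pi_k$. Since $R\ge N$,
$$\pi_k\le\pi_{k'}\,e^{-n(I(k/n)-I(k'/n))},\qquad k\ge k'\ge n\lambda.\tag{14}$$
For $n\lambda\le k\le(\lambda+\epsilon/2)n-1$, we can use (13) and $R=N+\sigma X_2$ instead. This gives
$$\pi_{k+1}\le e^{-c_2}\pi_k+e^{-c_1n},\qquad e^{-c_2}=\frac{\lambda}{\lambda+\sigma c_0}.$$

We have $I(\lambda+\epsilon')=O(\epsilon'^2)$, which is smaller than $\min\{c_1,c_2\epsilon'\}$ for small $\epsilon'>0$. Iterate the last inequality up to level $(\lambda+\epsilon')n$, and then apply (14). For every small $\epsilon'$ we obtain $c_3>0$ such that
$$\pi_k\le e^{-n(I(k/n)+c_3)},\qquad k\ge(\lambda+\epsilon')n.\tag{15}$$
By (13) and (15), $X_2\ge c_0n$ with probability tending to one. So (1) gives the claim about $\mathbb E[D]$.

*Blocking.* Put $\theta=\log(1/\lambda)$. Define $q_0$ by $q_0^\sigma(e^\theta+1)=1$, and let $T=\log(1/q_0)$.

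If no wide job is admitted during $(-u,0]$, the number of busy servers at time $0$ is at most what it would be if every arrival in that interval had its own server. Given the state at time $-u$, the latter number is a sum of independent variables
$$\mathrm{Bin}(X_1,q)+2\,\mathrm{Bin}(X_2,q^{s_2})+\mathrm{Poisson}(n\lambda(1-q)),\qquad q=e^{-u}.\tag{16}$$

First suppose that the last wide admission occurred at time $-u\ge-T$. Then (16) is at most $3\epsilon n+O(1)$ plus a $\mathrm{Bin}(\lfloor\lambda n\rfloor,q)$ variable and the Poisson term. Put $x=q(e^\theta-1)$. Chernoff's bound with parameter $\theta$ shows that (16) reaches $n$ with probability at most
$$\exp\Big(-n\big[I(1)-3\epsilon\theta+\lambda(x-\log(1+x))\big]+O(1)\Big).$$
Since $q\ge q_0$, the bracket exceeds $I(1)$ by a positive constant when $\epsilon$ is small. Summing over the wide admissions in $[-T,0]$, whose expected number is at most $nT$, preserves this gain.

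Otherwise, apply (16) with $u=T$. By the choice of $q_0$, jobs of both widths have the same moment generating function at $\theta$. This case therefore contributes at most $\sum_k\pi_ke^{-nJ(k/n)}$, where
$$J(v)=\theta-v\log\big(1+q_0(e^\theta-1)\big)-(1-q_0)(1-\lambda).$$
The strictly convex function $I+J$ has minimum $I(1)$, attained at $v_0=\lambda+q_0(1-\lambda)$.

Choose $\epsilon'<v_0-\lambda$. By (15), the terms with $k\ge(\lambda+\epsilon')n$ have exponent at least $I(1)+c_3$. By (14), and since $J$ is decreasing, the other terms have exponent at least $(I+J)(\lambda+\epsilon')-o(1)$, which also exceeds $I(1)$ by a constant. This proves the bound on $P_b$. ∎

## 7 Numerical Example

Take $d=2$ and $s_2=1.8$, so that $g^*=4$. A coarse numerical evaluation of Theorem 1 gives the following approximate values, which are not used in any proof.

| gain $g$ | 0 | 1 | 2 | 3.2 | 3.6 | 4 |
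|---|---|---|---|---|---|---|
| $\rho(g)^2$ | 1.2 | 2.1 | 2.6 | 2.8 | 1.6 | 0 |

On the logarithmic scale, the minimum blocking probability is about $B_n^{2.8}$. A scheme attaining it keeps about 80% of the largest possible gain in execution time. The five-server speed-up simulated in [1] also has $s_2=1.8$, so its $\Gamma$ lies between about $2.8$ and $5$.

## 8 Conclusion

Parallelism can reduce blocking exponentially even when every wide job wastes server time. Several questions remain. We have not solved the game explicitly when P3 fails, where it may pay to mix several widths. At fixed load, we have shown that Erlang's exponent is not optimal, but we have not found the optimal one. Finally, the gain depends on when wide jobs finish, so we expect it to depend on the job size distribution.

## Appendix A: Short and slow surges

Let $k_i(q)=iq^{s_i}-q$. By R1, $dU_i=e^{-s_it}\,d(e^{s_it}\eta_i)$ is non-negative. Solving (3) from time $u$ to time $t$, with $q=e^{-(t-u)}$, gives
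$$y(t)=qz(u)+\sum_ik_i(q)\eta_i(u)+\sum_i\int_u^tk_i(e^{-(t-v)})\,dU_i(v)+\sqrt2\int_u^te^{-(t-v)}w(v)\,dv.\tag{17}$$
For a response of radius $r>0$, let $r(t)=(r^2-\int_0^tw^2)^{1/2}$ be the unused radius. By the Cauchy–Schwarz inequality, the last term of (17) is at most $r(u)\sqrt{1-q^2}$.

**Lemma 4.** *Suppose every $k_i$ is non-negative on $[q,1]$. Then a safe response of positive radius satisfies, at all times $u$,*
$$qz(u)+\sum_ik_i(q)\eta_i(u)+r(u)\sqrt{1-q^2}\le1 .$$
*In particular, $y(u)<1$.*

*Proof.* By R2, we may change $w$ from time $u$ onward. Replace it by a step approximation to a positive multiple of $e^v\mathbf 1_{[u,t)}(v)$, with norm just below $r(u)$. The last term of (17) then comes arbitrarily close to $r(u)\sqrt{1-q^2}$. The $dU_i$ terms are non-negative and $y(t)\le1$, which proves the inequality.

The hypothesis holds for all $q$ near $1$. There the left side equals $y(u)+r(u)\sqrt{1-q^2}+O(1-q)$, so $y(u)<1$. ∎

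**Lemma 5.** *Let $b\ge0$ be bounded and uniformly continuous on $(-\infty,z_1]$, where $z_1>0$. Let $f\ge0$ satisfy $(f^2)'=-2b$. Suppose a safe response of radius $r$ and gain $g$ has the following property: whenever $z(t)\le z_1$ and $r(t)>f(z(t))$,*
$$z(t)<z_1\qquad\text{and}\qquad z(t)+a(t)\le b(z(t)).$$
*Then $r\le f(-g)$.*

*Proof.* Suppose $\mu=r^2-f(-g)^2>0$. Choose $\epsilon>0$ with $\frac92\epsilon(z_1+g)<\mu/2$. Build $w$ step by step, setting $w=\sqrt2\,\tilde b$ on $[lh,(l+1)h)$, where $\tilde b=b(z(lh))+\epsilon$.

By (4), $z$ and $\dot z$ are bounded independently of $h$. So we can take $h$ small enough that $\tilde b-b(z(t))\in[\epsilon/2,3\epsilon/2]$ during each step, and that each step adds less than $\mu/2$ to $\|w\|^2$.

While $z\le z_1$ and $r(t)>f(z(t))$, we have $\dot z\ge2\tilde b-b\ge\epsilon$. Hence
$$\frac d{dt}\big(r(t)^2-f(z)^2\big)=-2\tilde b^2+2b\dot z\ge-2(\tilde b-b)^2\ge-\tfrac92\epsilon\dot z .$$
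So $r(t)^2-f(z)^2$ stays above $\mu/2$, and every step is admissible. Then $z$ reaches $z_1$ in finite time with $r(t)>f(z_1)$, contrary to the hypothesis. ∎

## Appendix B: Proof of Theorem 1

**The differential equation.** The function $(1-zq)/\sqrt{1-q^2}$ increases in $q$ for $q\ge z$. Hence $A\ge0$ on $\mathcal D$. Taking $q=1$, where $\kappa(1)=1/\sigma$, gives $A(z,r)\le\sigma(1-z)$. Values of $q$ near $1$ show that this is strict when $r>0$.

As an infimum of affine functions, $A$ is concave and upper semicontinuous. A finite concave function on a polyhedron is lower semicontinuous on it [13, Theorems 10.2 and 20.5]. Thus $A$ is continuous on $\mathcal D$. It is also non-increasing in $r$.

We have $\kappa(q_*)=0$ and $\kappa'(q_*)=1$. Letting $q\downarrow q_*$ in the definition of $A$ gives
$$z+A(z,\ell(z))\le\frac{q_*\ell(z)}{\sqrt{1-q_*^2}}=-\tfrac12(\ell^2)'(z).\tag{18}$$
In particular, $A(q_*,\ell(q_*))=0$.

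Replace $f$ by $\min\{f,\ell\}$ on the right side of (5). Peano's theorem gives a solution, and (18) keeps it at or below $\ell$ as $z$ decreases. It is unique because $A$ is non-increasing in $r$.

Put $b(z)=z+A(z,f(z))$. Clearly $b>0$ on $(0,q_*]$. Also $b(0)\ge A(0,\ell(0))>0$, because the ratio defining $A(0,\ell(0))$ is positive and continuous on $(q_*,1]$, with limit $q_*/(1-q_*^2)$ at $q_*$. On the other hand, $b(z)<z+\sigma(1-z)$, and this bound vanishes at $z=-g^*$. Hence $0<g^\circ<g^*$. Moreover,
$$f(0)^2=1+2\int_0^{q_*}A(z,f(z))\,dz>1.$$

Write $f^\circ=f(-g^\circ)$. We claim that
$$z+A(z,f^\circ)\le0\quad\text{for }z\le-g^\circ.\tag{19}$$
Suppose this fails at some $z'<-g^\circ$. As $z\downarrow-g^\circ$, the line through $(z,f(z))$ and $(-g^\circ,f^\circ)$ has slope tending to $f'(-g^\circ)=0$. It therefore passes through a point $(z',f^\circ+o(1))$. This point lies in $\mathcal D$ because $\ell(z')>f^\circ$. The concave function $z+A$ is positive at the two outer points and zero at the middle one, which is impossible.

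Extend the definitions by $f=f^\circ$ and $b=0$ on $(-\infty,-g^\circ]$, and by $f(z)=\sqrt{1-z^2}$ and $b(z)=z$ on $[q_*,1]$. Then $b$ is continuous and $(f^2)'=-2b$ throughout.

For $g\le g^\circ$, the inequality $b(-g)\ge0$ says that $A(-g,f(-g))\ge g$. This gives $f(-g)\le S(g)$. It therefore remains to prove
$$\rho(g)=\min\{f(-g),S(g)\}.\tag{20}$$

**Upper bound.** We first show that P3 implies
$$k_i(q)\ge\sigma_i\kappa(q)\ge0\qquad\text{for all } i\ge2 \text{ and } q\in[q_*,1].\tag{21}$$

For $i>m$, put $\tau=\sigma_i/\sigma_m\ge1$, so that $i\ge m^\tau$. By Bernoulli's inequality,
$$iq^{\sigma_i}-1\ge(mq^{\sigma_m})^\tau-1\ge\tau(mq^{\sigma_m}-1).$$
Multiplying by $q$ gives (21).

For $i\le m$, put $\chi(x)=(x+1)q^{\sigma x}-1$. On $x\ge0$, this function is concave for as long as it increases, and it decreases afterwards. Since $\chi(0)=0$ and $\chi(m-1)\ge0$, the ratio $\chi(x)/x$ is non-increasing on $(0,m-1]$. Comparing $x=i-1$ with $x=m-1$ gives (21).

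By Lemma 4 and (21), every safe response of positive radius satisfies
$$qz(t)+\kappa(q)a(t)+r(t)\sqrt{1-q^2}\le1,\qquad q\in[q_*,1].$$
At $t=0$ this gives $r\le S(g)$. When $z(t)\le q_*$, it gives $r(t)\le\ell(z(t))$ and $a(t)\le A(z(t),r(t))$.

Suppose in addition that $r(t)>f(z(t))$. Then $z(t)<q_*$, because $f(q_*)=\ell(q_*)$. Also $z(t)+a(t)\le b(z(t))$, by the monotonicity of $A$ and (19). Lemma 5 with $z_1=q_*$ now gives $r\le f(-g)$.

**Lower bound.** Let $0<r<\min\{f(-g),S(g)\}$. We construct a safe response that uses only width $m$, so that $\eta_m=a/\sigma_m$.

Define $\zeta(t)\in(-g^\circ,1)$ by $f(\zeta(t))=r(t)$. Then $\zeta(0)>-g$ and $\dot\zeta=w^2/(2b(\zeta))$. Put $a^*(t)=b(\zeta(t))-\zeta(t)\ge0$. We have
$$q\zeta(t)+\kappa(q)a^*(t)+r(t)\sqrt{1-q^2}\le1,\qquad q\in[q_*,1].\tag{22}$$
For $\zeta\le q_*$, this follows from the definition of $A$. For $\zeta>q_*$, we have $a^*=0$ and $r(t)=\sqrt{1-\zeta^2}$, so it is the Cauchy–Schwarz inequality.

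Let $t_0=\inf\{t:w(t)\ne0\}$. Set $a(t)=g$ for $t\le t_0$. For $t>t_0$, set
$$a(t)=\max\Big\{ge^{-s_m(t-t_0)},\ \max_{t_0\le u\le t}a^*(u)e^{-s_m(t-u)}\Big\}.\tag{23}$$
This satisfies R1–R3. Up to time $t_0$ we have $z=-g$ and $y=g/g^*\le1$. After $t_0$,
$$\dot z\le-(z-\zeta)-b(\zeta)+\sqrt2w\le-(z-\zeta)+\frac{w^2}{2b(\zeta)}=-(z-\zeta)+\dot\zeta .$$
Hence $z\le\zeta$ at all times.

Fix $t>t_0$, and let $u$ attain the maximum in (23), with $u=t_0$ for the first term. On $(u,t]$, the path $a$ decays freely from a value $c$, which is $a^*(u)$ or, for the first term, $g$. Put $q=e^{-(t-u)}$.

If $q\ge q_*$, then (17) gives
$$y(t)\le qz(u)+\kappa(q)c+r(u)\sqrt{1-q^2}.$$
When $c=a^*(u)$, this is at most $1$ by (22) and $z\le\zeta$. For the first term, it is at most $1$ because $z(t_0)=-g$ and $r<S(g)$.

If $q<q_*$, apply (17) from the later time $u'=t-\log(1/q_*)$. Since $\kappa(q_*)=0$, (22) gives
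$$y(t)\le q_*\zeta(u')+r(u')\sqrt{1-q_*^2}\le1 .$$
The response is therefore safe, and (20) follows. ∎

## Appendix C: Proof of Proposition 1

Take safe responses $\eta'$ and $\eta''$ with radii $r'$, $r''$ and gains $g'$, $g''$. Let $\tau\in(0,1)$, and suppose $r=\tau r'+(1-\tau)r''>0$. By the linearity of (3), the map
$$w\longmapsto\tau\,(\eta')^{(r'/r)w}+(1-\tau)\,(\eta'')^{(r''/r)w}$$
is a safe response of radius $r$ and gain $\tau g'+(1-\tau)g''$. Thus $\rho$ is concave.

A response of gain $g^*$ has $y(0)\ge-g^*+g^*/\sigma=1$. By Lemma 4, it cannot be safe with a positive radius. So $\rho(g^*)=0$.

The speed-up $(s_1,s_2)$ satisfies P3, and its responses remain available when $d>2$. By Theorem 1, $\rho>1$ on $[0,g_1]$, where $g_1$ is the value of $g^\circ$ for $(s_1,s_2)$.

Finally, apply Lemma 5 with $z_1=1$, $f(1)=0$ and $b(z)=(\sigma+(1-\sigma)z)^+$. Its hypothesis holds by (4) and by Lemma 4, since $z\le y<1$. Therefore
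$$\rho(g)^2\le2\int_{-g^*}^1b(z)\,dz=\frac1{1-\sigma}=\frac1{2-s_2}.\qquad∎$$
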